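# Estimation of a maximal jump point in the presence of ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider random design regression where the support of the design is a compact interval, $\mathbf E\{|Y|\log_+|Y|\}<\infty$, and the regression function is uniformly continuous between finitely many points. The location of the largest jump can be estimated strongly consistently if it is unique. We determine what is possible without uniqueness. An estimate that converges to a maximal jump point with probability at least $p_k$ whenever there are exactly $k$ such points exists if and only if $\sum_{j\ge1}\sup_{k\ge j}p_k/k\le1$. In particular, if between one and $K$ jumps have the maximal size, the best probability that can be guaranteed is $1/(1+1/2+\dots+1/K)$. The impossibility part holds for every fixed design, even without noise. Restricting the modulus of continuity to a given family makes probability one attainable if a single modulus dominates the family, and changes nothing otherwise.

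*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Harmonic number, jump point, lower bound, nonparametric regression, ties.

## 1 Introduction

Suppose that we observe $\mathcal D_n=((X_1,Y_1),\dots,(X_n,Y_n))$, the first $n$ terms of a sequence of independent copies of a pair $(X,Y)$ of real random variables. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. By a *modulus* we mean a continuous, concave, nondecreasing function $L:\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. For a nonempty family $\mathcal L$ of moduli, let $\mathcal P(\mathcal L)$ be the class of distributions with the following properties.

**(A1)** The support of $\mu$ is a compact interval $[a,b]$ with $a<b$.

**(A2)** $\mathbf E\{|Y|\log_+|Y|\}<\infty$.

**(A3)** For some finite set $F$, some $C>0$ and some $L\in\mathcal L$, a version of $m$ satisfies $|m(x)-m(y)|\le C\,L(y-x)$ whenever $x<y$ and $[x,y]\subseteq[a,b]\setminus F$.

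If $\mathcal L$ consists of all moduli we write $\mathcal P$. In this case (A3) says only that $m$ is uniformly continuous between finitely many points.

Let $m^+$ and $m^-$ be the limits of $m$ from the right and from the left, and put
$$\Delta(z)=|m^+(z)-m^-(z)|,\qquad \Delta=\max_{z\in(a,b)}\Delta(z),\qquad Z^*=\{z\in(a,b):\Delta(z)=\Delta\}.$$
We call $z\in(a,b)$ a jump point if $\Delta(z)>0$. The number $\kappa=|Z^*|$ is finite if there is a jump point. Otherwise $Z^*=(a,b)$ and $\kappa=\infty$.

Kohler and Krzyżak (2013) studied strongly consistent estimation on $\mathcal P$ of the size $\Delta$ and, if $\kappa=1$, of the location of the maximal jump. For tied jumps they remark that the distance from their estimate to $Z^*$ still tends to zero. This allows the estimate to move between distant points forever. Ties occur in simple signals such as a rectangular pulse, and they raise no problem of identifiability, since one could aim at the leftmost point of $Z^*$. We ask how far the uniqueness assumption can be removed by using another estimate.

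An *estimate* is any sequence $\zeta_n$ of real measurable functions of $\mathcal D_n$ and, possibly, of auxiliary randomness that is independent of the data. Its *success probability* is
$$\mathbf P\{\zeta_n\text{ converges to a point of }Z^*\}.$$
The limit may be random. A *profile* is a collection of numbers $p_1,p_2,\dots$ and $p_\infty$ in $[0,1]$. It is *attainable* on a class of distributions if a single estimate has success probability at least $p_\kappa$ for every distribution in the class. We show that a profile is attainable on $\mathcal P$ if and only if
$$p_\infty+\sum_{j=1}^\infty\ \sup_{j\le k<\infty}\frac{p_k}{k}\le1. \tag{1}$$

For example, suppose that $m$ is known to have two jumps. Choose one of three rules at random: always report the left jump, always report the right one, or report the one that currently looks larger. At least two of these rules succeed, whether or not there is a tie. Our results show that no estimate can guarantee more than this probability $2/3$. They also identify the prior knowledge that removes the obstruction. Call $\mathcal L$ *dominated* if there is a modulus $L^*$ such that $L(h)=O(L^*(h))$ as $h\to0$ for every $L\in\mathcal L$. On $\mathcal P(\mathcal L)$, probability one is attainable if $\mathcal L$ is dominated, and (1) remains necessary if it is not.

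Under smoothness conditions, jump points have been estimated by Wu and Chu (1993), Loader (1996), Gijbels, Hall and Kneip (1999) and Seijo and Sen (2011), among others. A set of optimizers can be recovered by retaining all near-optimizers within a slowly vanishing tolerance, see Chernozhukov, Hong and Tamer (2007) and Blanchard and Jaffe (2022). We use this device for dominated families. Topological obstructions to consistency appear in Le Cam and Schwartz (1960) and Dembo and Peres (1994). Imitating a jump by a steep continuous function is also familiar, see Bertanha and Moreira (2020). Our Lemma 3 is a category argument of this kind, and it links category with domination in the spirit of Talagrand (1980).

In other fields, Freivalds (1979) found a threshold $2/3$ for probabilistic finite identification of recursive functions, and Brattka, Gherardi and Hölzl (2015) studied randomized computation for problems with several correct answers. Harmonic numbers arise from a random adversary in the on-line problem of Borodin, Linial and Saks (1992), and our lower bound uses the same averaging idea. To our knowledge, neither criterion (1) nor the dichotomy for $\mathcal L$ has been obtained before.

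### 1.1 Notation

The indicator and the cardinality of a set $A$ are $1_A$ and $|A|$. We write $\mu_n$ for the empirical distribution of $X_1,\dots,X_n$, and set $\log_+y=\log\max\{1,y\}$ and $H_K=\sum_{j=1}^K1/j$. For $f:[a,b]\to\mathbb R$ and a modulus $L$, let
$$[f]_L=\sup_{x\ne y}\frac{|f(x)-f(y)|}{L(|x-y|)}.$$
Concavity and monotonicity give
$$L(h)\ge L(h')\min\{1,h/h'\}\qquad(h,h'>0). \tag{2}$$
In particular, $[f]_L<\infty$ for every Lipschitz function $f$ and every modulus $L$.

### 1.2 Outline

Section 2 introduces two estimates. Section 3 states the results, and Section 4 contains the proofs.

## 2 Definition of the estimates

Let $a_n=\min_{i\le n}X_i$, $b_n=\max_{i\le n}X_i$ and $\alpha_n=1/\sqrt{\log n}$. If $n<3$ or $a_n=b_n$, both estimates equal $a_n$. Otherwise, let $J_n$ be the largest $J$ such that dividing $[a_n,b_n]$ into $J$ cells of equal length gives every cell $\mu_n$-measure at least $\alpha_n$. Cells are closed on the left and open on the right, except that the last one is closed. Put $h_n=(b_n-a_n)/J_n$. The $j$-th cell has right endpoint $x_j=a_n+jh_n$, and $\bar Y_j$ denotes the average of those $Y_i$ whose $X_i$ lies in it. Set
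$$D_j=\min\big\{|\bar Y_{j+1}-\bar Y_{j-1}|,\ |\bar Y_{j+2}-\bar Y_{j-2}|\big\}\qquad(3\le j\le J_n-2),$$
and $D_j=0$ for all other integers $j$. We take a minimum because a point of $F$ may be an atom of $\mu$, and (A3) does not restrict the value of $m$ there.

Call $j$ a *peak* if $D_j>\max\{D_{j-2},D_{j-1}\}$ and $D_j\ge\max\{D_{j+1},D_{j+2}\}$. Distinct peaks differ by at least $3$. Define
$$\hat\Delta_n=\max_jD_j,\qquad \hat Z_n(c)=\{x_j:\ j\text{ is a peak and }D_j>c\}.$$
If $0\le c<\hat\Delta_n$, this set is nonempty, because the first maximizer of $D_j$ is a peak.

**The estimate for a family dominated by $L^*$.** With $\delta_n=\sqrt{\alpha_n+L^*(h_n)}$, let
$$\tilde z_n=\begin{cases}\min\hat Z_n(\hat\Delta_n-\delta_n)&\text{if }\hat\Delta_n>\delta_n,\\ (a_n+b_n)/2&\text{otherwise.}\end{cases}$$

**The estimate for a profile satisfying (1).** We extract randomness from the sample by the method of von Neumann (1951). Each pair $(X_{2i-1},X_{2i})$ with unequal entries yields the bit $1_{\{X_{2i-1}<X_{2i}\}}$. By (A1), this gives an infinite sequence of independent fair bits $\beta_1,\beta_2,\dots$. Hence
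$$U=\sum_{l\ge1}2^{-l}\beta_{2l-1}\quad\text{and}\quad V=\sum_{l\ge1}2^{-l}\beta_{2l}$$
are independent and uniform on $(0,1)$. Define $U_n$ and $V_n$ by the same sums, with $1/2$ in place of every bit not yet obtained from $\mathcal D_n$. Then $U_n,V_n\in(0,1)$ and $(U_n,V_n)\to(U,V)$ a.s.

Let $w_j=\sup_{j\le k<\infty}p_k/k$, which is nonincreasing in $j$. To nonempty finite sets of reals $S_1\supseteq S_2\supseteq\dots$ we associate the following *allocation*. Put $v_0=0$ and $v_t=w_{|S_t|}$, so that $v_t$ is nondecreasing. Starting at $p_\infty$ and moving to the right, lay down adjacent half-open intervals in stages $t=1,2,\dots$. At stage $t$ the points of $S_t$, taken in increasing order, each receive one interval of length $v_t-v_{t-1}$.

If $\hat\Delta_n>0$, form the allocation of the sets
$$\hat S_{n,t}=\hat Z_n\big((1-V_n/t)\hat\Delta_n\big)\qquad(t\in\mathbb N),$$
and let $\hat z_n$ be the point that received the interval containing $U_n$. If there is no such interval, or if $\hat\Delta_n=0$, let $\hat z_n=(a_n+b_n)/2$. Thus $\hat z_n$ is a function of $\mathcal D_n$ alone.

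## 3 Main results

**Theorem 1** *Let $\mathcal L$ be a nonempty family of moduli.*

**a)** *If $\mathcal L$ is dominated by $L^*$, then for every distribution in $\mathcal P(\mathcal L)$ the estimate $\tilde z_n$ converges almost surely to a point of $Z^*$. If $\Delta>0$, this point is $\min Z^*$.*

**b)** *If $\mathcal L$ is not dominated, then a profile is attainable on $\mathcal P(\mathcal L)$ if and only if it satisfies (1). In that case $\hat z_n$ attains it on all of $\mathcal P$.*

Every countable family $\{L_i\}$ is dominated by $\sum_i2^{-i}\min\{1,L_i\}$. Applied to $L_i(h)=h^{1/i}$, part a) therefore covers piecewise Hölder functions with unknown exponent. The family of all moduli is not dominated, since $\sqrt{L^*}$ is a modulus whenever $L^*$ is. So part b) applies to $\mathcal P$.

The necessity of (1) holds in much smaller models and for a weaker notion of success.

**Theorem 2** *Assume that $\mathcal L$ is not dominated. Fix a design distribution $\mu$ satisfying (A1). Fix also the distribution of an error $W$, independent of $X$, with $\mathbf EW=0$ and $\mathbf E\{|W|\log_+|W|\}<\infty$; the case $W=0$ is allowed. Write $\mathbf P_m$ for probabilities in the model $Y=m(X)+W$. For $N\in\mathbb N$, let $\mathcal M_N$ be the set of functions on $[a,b]$ that satisfy (A3) and have at most $N$ jump points. Let $\zeta_n$ be any estimate.*

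**a)** *Suppose that for every $m\in\mathcal M_N$ there is a measure $\nu_m$ concentrated on $Z^*$, of total mass at least $p_\kappa$, such that*
$$\liminf_{n\to\infty}\mathbf P_m\{\zeta_n\in A\}\ge\nu_m(A)\quad\text{for all open }A\subseteq\mathbb R. \tag{3}$$
*Then*
$$p_\infty+\sum_{j=1}^N\max_{j\le k\le N}\frac{p_k}{k}\le1. \tag{4}$$

**b)** *Suppose that $\zeta_n$ converges in probability to the maximal jump point for every $m\in\mathcal M_N$ with $\kappa=1$. Then for any distinct $z_1,\dots,z_N\in(a,b)$ there is an $m\in\mathcal M_N$ with $Z^*=\{z_1,\dots,z_N\}$ such that, $\mathbf P_m$-almost surely, every $z_i$ is an accumulation point of $(\zeta_n)$.*

By part b), the oscillation left open by the remark of Kohler and Krzyżak (2013) does occur, for every estimate that is consistent under uniqueness.

**Corollary 1** *Let $K\in\mathbb N$. The largest success probability that an estimate can guarantee for all distributions in $\mathcal P$ with $\kappa\le K$ is $1/H_K$. The value is the same for the distributions in $\mathcal P$ with at least one and at most $K$ jump points. If the distributions in $\mathcal P$ without jump points are added to either class, the value becomes $1/(1+H_K)$.*

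**Remark 1.** For nonincreasing $p_k$, condition (1) reads $p_\infty+\sum_kp_k/k\le1$. Take $p_\infty=0$. Then $p_k=c/\log(k+1)$ is not attainable on $\mathcal P$ for any $c>0$, whereas $p_k=c/\log^{\gamma}(k+1)$ is attainable for every $\gamma>1$ and sufficiently small $c>0$.

**Remark 2.** By the portmanteau theorem, the hypothesis of Theorem 2 a) holds if $\zeta_n$ converges in distribution to a law that gives $Z^*$ mass at least $p_\kappa$. So settling for convergence in probability or in distribution gains nothing.

**Remark 3.** A nonrandomized estimate that is symmetric in the observations has success probability $0$ or $1$, by the Hewitt–Savage law. By Corollary 1, it has success probability $0$ for some distribution with $\kappa\le2$. This is why $\hat z_n$ uses the order of the sample.

## 4 Proofs

**Lemma 1** *Assume (A1)–(A3) and put $W_i=Y_i-m(X_i)$. Then, with the supremum taken over all intervals $I$,*
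$$\log n\cdot\sup_I\Big|\frac1n\sum_{i=1}^nW_i1_I(X_i)\Big|\to0\quad a.s.$$

**Proof.** We truncate as in Lemma 1 of Kohler and Krzyżak (2013). By (A3), $m$ is bounded on $[a,b]$. Hence $W=Y-m(X)$ satisfies $\mathbf E\{|W|\log_+|W|\}<\infty$.

Let $\rho_n$ be the supremum, over all products of two intervals, of the absolute difference between the empirical and the true distribution of $(X,W)$. These sets have $n$-th shatter coefficient at most $(n+1)^4$. The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi (1996), Theorem 12.5) gives
$$\mathbf P\{\rho_n>\epsilon\}\le8(n+1)^4e^{-n\epsilon^2/32}.$$
By the Borel–Cantelli lemma, almost surely $\rho_n\le n^{-1/3}$ for large $n$.

The truncation of $w$ at $\pm n^{1/4}$ equals $\int_0^{n^{1/4}}(1_{\{w>t\}}-1_{\{w<-t\}})\,dt$. Since $\mathbf E\{W1_I(X)\}=0$, the supremum in the lemma is at most
$$2n^{1/4}\rho_n+\frac1n\sum_{i=1}^n|W_i|1_{\{|W_i|>n^{1/4}\}}+\mathbf E\big\{|W|1_{\{|W|>n^{1/4}\}}\big\}.$$
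If $|w|>n^{1/4}$, then $\log n\le4\log|w|$. By the strong law of large numbers, the upper limit of the expression in the lemma is therefore almost surely at most $8\,\mathbf E\{|W|\log_+|W|\,1_{\{|W|>M\}}\}$ for every $M\in\mathbb N$. Let $M\to\infty$. □

**Lemma 2** *Assume (A1)–(A3) and put $\eta_n=2\alpha_n+8CL(h_n)$. With probability one, $h_n\to0$ and the following holds for all large $n$. For each jump point $z$ there is a peak $j_n(z)$ with*
$$|x_{j_n(z)}-z|\le2h_n\quad\text{and}\quad|D_{j_n(z)}-\Delta(z)|\le\eta_n.$$
*All other peaks $j$ satisfy $D_j\le\eta_n$, and $|\hat\Delta_n-\Delta|\le\eta_n$.*

**Proof.** Almost surely $a_n\to a$ and $b_n\to b$. For fixed $J$, each of the $J$ equal cells of $[a_n,b_n]$ therefore eventually contains a fixed open interval of positive $\mu$-measure. As $\alpha_n\to0$, we get $J_n\ge J$ eventually. Thus $h_n\to0$ and $\eta_n\to0$.

Every cell has $\mu_n$-measure at least $\alpha_n$, and $\alpha_n^2=1/\log n$. By Lemma 1, for large $n$ each $\bar Y_j$ is within $\alpha_n$ of the average of the values $m(X_i)$ over its cell. Also for large $n$, each $z\in F\cap(a,b)$ lies in a cell with index $i(z)\in\{5,\dots,J_n-4\}$, and the indices of different points differ by at least $5$. The points $a$ and $b$ can belong only to the first and the last cell.

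Let $3\le j\le J_n-2$ and suppose $|j-i(z)|\ge2$ for all $z\in F\cap(a,b)$. Then the cells $j-1,j,j+1$ do not meet $F$, so by (2)
$$D_j\le|\bar Y_{j+1}-\bar Y_{j-1}|\le CL(3h_n)+2\alpha_n\le\eta_n. \tag{5}$$

Now let $i=i(z)$. For $s=1,2,3$, both $|\bar Y_{i+s}-m^+(z)|$ and $|\bar Y_{i-s}-m^-(z)|$ are at most $CL(4h_n)+\alpha_n\le\eta_n/2$. Using the second term of the minimum for $D_{i\pm1}$, we obtain
$$|D_i-\Delta(z)|\le\eta_n,\qquad D_{i\pm1}\le\Delta(z)+\eta_n. \tag{6}$$
If $\Delta(z)=0$, these three values are at most $\eta_n$. If $\Delta(z)>0$, then $D_i>\eta_n$ for large $n$. By (5), the first maximizer among $D_{i-1},D_i,D_{i+1}$ is then a peak, and it is the only peak among these three indices. Call it $j_n(z)$. All assertions follow from (5) and (6). □

For the lower bounds, fix $\mu$ satisfying (A1). All functions below are bounded and measurable on $[a,b]$. Put
$$\|f\|=\sup_x|f(x)|+\mu\{f\ne0\}.$$
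This quantity is not homogeneous, but it satisfies the triangle inequality, also for uniformly convergent series. Let $\mathcal V$ be the linear space spanned by the Lipschitz functions and the indicators $1_{(z,b]}$, $z\in(a,b)$. A *ball* is a set
$$B(g,r)=\{f\in\mathcal V:\|f-g\|<r\}$$
with centre $g\in\mathcal V$ and radius $r>0$.

Call a set $\mathcal C$ of functions *closed* if $m_l\in\mathcal C$ and $\mu\{m_l\ne m\}\to0$ imply $m\in\mathcal C$. Call $\phi$ *admissible* if $[\phi]_L<\infty$ for some $L\in\mathcal L$. If $g\in\mathcal V$ and $\phi$ is admissible, then $g+\phi$ satisfies (A3) and has the same jumps as $g$.

**Lemma 3** *Assume that $\mathcal L$ is not dominated. Let $g\in\mathcal V$ and $r>0$. Let $\mathcal C_1,\mathcal C_2,\dots$ be closed sets whose union contains $g+\phi$ for every admissible $\phi$. Then there are a Lipschitz function $\phi$, a radius $r'>0$ and an index $j$ such that*
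$$B(g+\phi,r')\subseteq B(g,r)\cap\mathcal C_j.$$

**Proof.** We may take $r\le1/2$. Suppose that the conclusion is false.

*Step 1.* Let $\phi$ be Lipschitz with $\|\phi\|<r$, let $j\in\mathbb N$, and let $\delta>0$. We claim that there is a Lipschitz function $\psi$ with $\|\psi\|<\delta$ and $g+\phi+\psi\notin\mathcal C_j$.

We may take $\delta<r-\|\phi\|$. Then $B(g+\phi,\delta)\subseteq B(g,r)$, so there is an $f\in\mathcal V$ with $\|f\|<\delta$ and $g+\phi+f\notin\mathcal C_j$. For large $l$, define $f_l$ by replacing $f$, at each of its jump points $z$, by its linear interpolant on $[z,z+1/l]$. Since $f$ is left-continuous, $f_l$ is Lipschitz. Moreover $\sup|f_l|\le\sup|f|$ and
$$\mu\{f_l\ne f\}\le\sum_z\mu\big((z,z+1/l)\big)\to0.$$
As $\mathcal C_j$ is closed, $\psi=f_l$ has the required properties for large $l$.

*Step 2.* For every finite sequence $\sigma$ of positive integers we construct a Lipschitz function $\phi_\sigma$ and a number $r_\sigma>0$ with $\|\phi_\sigma\|+r_\sigma\le r$. For the empty sequence take $0$ and $r$. Let $\sigma$ have length $j-1$, and write $\sigma l$ for its extension by $l\in\mathbb N$. By Step 1, choose a Lipschitz function $\psi_{\sigma l}$ such that, with $\phi_{\sigma l}=\phi_\sigma+\psi_{\sigma l}$,
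$$\|\psi_{\sigma l}\|<2^{-l}r_\sigma\quad\text{and}\quad g+\phi_{\sigma l}\notin\mathcal C_j.$$
Since $\mathcal C_j$ is closed, we can choose $0<r_{\sigma l}\le r_\sigma/2$ such that
$$\mu\{m\ne g+\phi_{\sigma l}\}\le r_{\sigma l}\quad\text{implies}\quad m\notin\mathcal C_j. \tag{7}$$
Then $\|\phi_{\sigma l}\|+r_{\sigma l}\le r$, so the construction can continue.

For each $\sigma$, choose numbers $\tau_{\sigma,l}$ that decrease strictly to $0$ in $l$ and are so small that $2^{-l}/\tau_{\sigma,l}$ is a Lipschitz constant of $\psi_{\sigma l}$. As $\sup|\psi_{\sigma l}|\le2^{-l-1}$, we have
$$|\psi_{\sigma l}(x)-\psi_{\sigma l}(y)|\le2^{-l}\min\{1,|x-y|/\tau_{\sigma,l}\}.$$
By (2), every modulus $L$ satisfies
$$[\psi_{\sigma l}]_L\le\frac{1}{2^{l}L(\tau_{\sigma,l})}. \tag{8}$$

*Step 3.* We claim that some $L\in\mathcal L$ satisfies
$$\sup_l2^lL(\tau_{\sigma,l})=\infty\quad\text{for every }\sigma. \tag{9}$$
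The functions $L_\sigma(h)=\sum_l2^{-l}\min\{1,h/\tau_{\sigma,l}\}$ form a countable family of moduli, which is therefore dominated by some $L^*$. If $L$ violates (9), there are $\sigma$ and $M$ with $L(\tau_{\sigma,l})\le M2^{-l}$ for all $l$. For $\tau_{\sigma,l+1}\le h\le\tau_{\sigma,l}$ this gives
$$L(h)\le M2^{-l}\le2ML_\sigma(h).$$
Hence $L(h)=O(L^*(h))$ as $h\to0$. Since $\mathcal L$ is not dominated, this cannot hold for all $L\in\mathcal L$.

*Step 4.* Fix $L\in\mathcal L$ satisfying (9). By (8), we can choose $l_1,l_2,\dots$ successively so that the sequences $\sigma_j=(l_1,\dots,l_j)$ satisfy $[\psi_{\sigma_j}]_L\le2^{-j}$. The series $\phi=\sum_j\psi_{\sigma_j}$ converges uniformly and $[\phi]_L\le1$, so $\phi$ is admissible. For every $j$,
$$\|\phi-\phi_{\sigma_j}\|\le\sum_{i\ge j}r_{\sigma_i}/2\le r_{\sigma_j}.$$
By (7), $g+\phi$ lies in none of the sets $\mathcal C_j$. This contradicts the hypothesis. □

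**Proof of Theorem 2.** Generate the samples for two functions $m$ and $m'$ from the same design points, errors and auxiliary randomness. This shows that, for every Borel set $A$,
$$|\mathbf P_m\{\zeta_n\in A\}-\mathbf P_{m'}\{\zeta_n\in A\}|\le n\,\mu\{m\ne m'\}.$$
Consequently the sets
$$\mathcal C(A,q,l)=\{m:\ \mathbf P_m\{\zeta_n\in A\}\ge q\text{ for all }n\ge l\}$$
are closed, and so are their intersections.

We enlarge jumps by adding the functions
$$u_{z,\delta}(x)=(z+\delta-x)\,1_{(z,z+\delta)}(x).$$
The function $u_{z,\delta}$ belongs to $\mathcal V$, its only jump is an upward jump of size $\delta$ at $z$, and $\|u_{z,\delta}\|\to0$ as $\delta\to0$.

**a)** Fix $\epsilon>0$. For a ball $B$ and a Borel set $A$ put
$$Q(B,A)=\inf_{m\in B}\ \liminf_{n\to\infty}\mathbf P_m\{\zeta_n\in A\}.$$
This number cannot decrease when $B$ shrinks. For fixed $B$, its sum over finitely many disjoint sets $A$ is at most $1$.

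*Functions without jumps.* Take $R>1/\epsilon$ disjoint compact intervals $I_1,\dots,I_R\subset(a,b)$ of positive length. If $m$ is admissible, then $\kappa=\infty$. By (3), $\nu_m$ has total mass at most $1$, so $\nu_m(\mathbb R\setminus I_s)>p_\infty-\epsilon$ for some $s$. Thus the countably many sets $\mathcal C(\mathbb R\setminus I_s,p_\infty-\epsilon,l)$ cover the admissible functions. Lemma 3 with $g=0$ yields a ball $B_{N+1}$ with Lipschitz centre, and one of the intervals, say $I$, such that
$$Q(B_{N+1},\mathbb R\setminus I)\ge p_\infty-\epsilon. \tag{10}$$
Choose disjoint nonempty open intervals $A_1,\dots,A_N\subset I$ and points $z_i\in A_i$.

*Breaking the ties one at a time.* Let $\pi$ be a permutation of $\{1,\dots,N\}$, and put $T_k=\{\pi(1),\dots,\pi(k)\}$. For $k=N,N-1,\dots,1$ we construct a ball $B_k\subseteq B_{k+1}$ with the following properties.

1. The ball $B_k$ and its centre depend on $\pi$ only through $\pi(k+1),\dots,\pi(N)$.
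2. The centre has upward jumps at $z_1,\dots,z_N$ and no other jumps. Its maximal jump points are the $z_i$ with $i\in T_k$.
3. $\sum_{i\in T_k}Q(B_k,A_i)\ge p_k-\epsilon$.

Let $g$ be the centre of $B_{k+1}$ plus $\sum_{i\in T_k}u_{z_i,\delta}$. Choose $\delta>0$ and $r>0$ so small that $B(g,r)\subseteq B_{k+1}$. The jumps of $g$ are as in property 2. For $k=N$ this holds because the previous centre is continuous, and for $k<N$ because $T_k\subset T_{k+1}$.

For admissible $\phi$, the function $m=g+\phi$ belongs to $\mathcal M_N$ and has $Z^*=\{z_i:i\in T_k\}$. By (3),
$$\sum_{i\in T_k}\liminf_{n\to\infty}\mathbf P_m\{\zeta_n\in A_i\}\ge p_k.$$
Hence $m$ lies in one of the countably many closed sets $\bigcap_{i\in T_k}\mathcal C(A_i,q_i,l)$, where $l\in\mathbb N$ and the $q_i$ are rational with $\sum_{i\in T_k}q_i\ge p_k-\epsilon$. Lemma 3 gives a ball $B_k\subseteq B(g,r)$ that lies in one of these sets and whose centre differs from $g$ by a Lipschitz function. Properties 2 and 3 follow. The construction used only $T_k$ and $B_{k+1}$ with its centre, so property 1 holds as well.

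*Averaging.* Now let $\pi$ be uniformly distributed, and let $j\le k\le N$. Given $\pi(k+1),\dots,\pi(N)$, the ball $B_k$ is fixed and $\pi(j)$ is uniform on $T_k$. Therefore
$$\mathbf E_\pi Q(B_1,A_{\pi(j)})\ge\mathbf E_\pi Q(B_k,A_{\pi(j)})\ge\frac{p_k-\epsilon}{k}\ge\frac{p_k}{k}-\epsilon.$$
The sets $\mathbb R\setminus I,A_1,\dots,A_N$ are disjoint. Together with (10), this gives
$$1\ge\mathbf E_\pi\Big\{Q(B_1,\mathbb R\setminus I)+\sum_{j=1}^NQ(B_1,A_{\pi(j)})\Big\}\ge p_\infty+\sum_{j=1}^N\max_{j\le k\le N}\frac{p_k}{k}-(N+1)\epsilon.$$
Letting $\epsilon\to0$ proves (4).

**b)** Put $g=\sum_{i=1}^N1_{(z_i,b]}$, and consider the closed sets
$$\mathcal C_{i,l}=\mathcal C\big(\{x:|x-z_i|\ge1/l\},\,1/l,\,l\big)\qquad(i\le N,\ l\in\mathbb N).$$
If $\phi$ is Lipschitz, every ball with centre $g+\phi$ contains $g+\phi+u_{z_i,\delta}$ for small $\delta$. This function belongs to $\mathcal M_N$ and has $Z^*=\{z_i\}$, so by hypothesis it is not in $\mathcal C_{i,l}$. Thus the conclusion of Lemma 3 fails. Hence there is an admissible $\phi$ such that $m=g+\phi$ lies in none of the sets $\mathcal C_{i,l}$.

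This $m$ belongs to $\mathcal M_N$ and has $Z^*=\{z_1,\dots,z_N\}$. For all $i$ and $l$ there is an $n\ge l$ with $\mathbf P_m\{|\zeta_n-z_i|\ge1/l\}<1/l$. So for each $i$ a subsequence of $(\zeta_n)$ tends to $z_i$ in probability, and a further subsequence does so almost surely. □

**Proof of Theorem 1.** We work on the event of probability one from Lemma 2.

**a)** Domination gives $\eta_n=O(\delta_n^2)$, and $\delta_n\to0$. So $2\eta_n<\delta_n$ for large $n$. If $\Delta=0$, then eventually $\hat\Delta_n\le\eta_n<\delta_n$, and $\tilde z_n\to(a+b)/2\in Z^*$.

If $\Delta>0$, then eventually $\hat\Delta_n>\delta_n$, and every $z\in Z^*$ satisfies
$$D_{j_n(z)}\ge\Delta-\eta_n\ge\hat\Delta_n-2\eta_n>\hat\Delta_n-\delta_n.$$
The values at all remaining peaks are eventually bounded by a constant smaller than $\Delta$, whereas $\hat\Delta_n-\delta_n\to\Delta$. Hence $\hat Z_n(\hat\Delta_n-\delta_n)=\{x_{j_n(z)}:z\in Z^*\}$ for large $n$, and $\tilde z_n\to\min Z^*$.

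**b)** *Necessity.* Let $\zeta_n$ attain the profile on $\mathcal P(\mathcal L)$. This class contains the models of Theorem 2. By Fatou's lemma, the measures
$$\nu_m(A)=\mathbf P_m\{\zeta_n\text{ converges to a point of }A\cap Z^*\}$$
satisfy (3), and they have total mass at least $p_\kappa$. So (4) holds for every $N$, and (1) follows by monotone convergence.

*Sufficiency.* Assume (1) and fix a distribution in $\mathcal P$. If $\Delta=0$, then on $\{U<p_\infty\}$ we have $\hat z_n=(a_n+b_n)/2$ for large $n$. The success probability is thus at least $p_\infty$.

Let $\Delta>0$, and put
$$c_t=(1-V/t)\Delta,\qquad S_t=\{z\in(a,b):\Delta(z)>c_t\}.$$
These sets are finite and decreasing, and $S_t=Z^*$ from some index $t_0$ on. Consider their allocation, which depends only on $V$. All intervals after stage $t_0$ are empty, and the total length is
$$\sum_{t\le t_0}|S_t|(v_t-v_{t-1})=\sum_{j\ge1}\ \sum_{t\le t_0:\,|S_t|\ge j}(v_t-v_{t-1})\le\sum_{j\ge1}w_j\le1-p_\infty.$$
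Here we used that each nonempty inner sum telescopes to $w_k$ for some $k\ge j$. So all intervals lie in $[0,1]$.

Each point of $Z^*$ belongs to every $S_t$, and therefore receives total length $v_{t_0}=w_\kappa$. Since $U$ is uniform and independent of $V$, the event
$$E=\{U\text{ is an interior point of an interval received by a point of }Z^*\}$$
has probability $\kappa w_\kappa\ge p_\kappa$.

It remains to show that $\hat z_n$ succeeds almost surely on $E$. With probability one, no $c_t$ equals a jump size, and $(1-V_n/t)\hat\Delta_n\to c_t>0$ for every $t$. By Lemma 2, for large $n$,
$$\hat S_{n,t}=\{x_{j_n(z)}:z\in S_t\}\qquad(t\le t_0),$$
and the map $z\mapsto x_{j_n(z)}$ is strictly increasing. The intervals of an allocation depend only on the cardinalities of the sets. So the first $t_0$ stages of the allocation of $(\hat S_{n,t})_t$ consist of the same intervals as those of $(S_t)_t$, with $x_{j_n(z)}$ receiving the intervals of $z$.

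On $E$, the number $U_n$ eventually lies in the same interval as $U$. If $z\in Z^*$ received this interval, then $\hat z_n=x_{j_n(z)}$ for large $n$, and hence $\hat z_n\to z$. □

**Proof of Corollary 1.** Take $p_1=\dots=p_K=p$ and $p_k=0$ for $K<k<\infty$. Take $p_\infty=p$ if distributions without jump points are included, and $p_\infty=0$ otherwise. Then both (1) and (4) with $N=K$ read $p_\infty+pH_K\le1$. Theorem 1 b) shows that the stated values can be guaranteed. Theorem 2 a), with the measures $\nu_m$ from the preceding proof, shows that they cannot be exceeded, even for functions with at most $K$ jump points. □

## References

[1] Bertanha, M. and Moreira, M. J. (2020). Impossible inference in econometrics: theory and applications. *Journal of Econometrics* **218**, pp. 247–270.

[2] Blanchard, M. and Jaffe, A. Q. (2022). Fréchet mean set estimation in the Hausdorff metric, via relaxation. arXiv:2212.12057.

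[3] Borodin, A., Linial, N. and Saks, M. E. (1992). An optimal on-line algorithm for metrical task system. *Journal of the ACM* **39**, pp. 745–763.

[4] Brattka, V., Gherardi, G. and Hölzl, R. (2015). Probabilistic computability and choice. *Information and Computation* **242**, pp. 249–286.

[5] Chernozhukov, V., Hong, H. and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. *Econometrica* **75**, pp. 1243–1284.

[6] Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Annals of Statistics* **22**, pp. 106–117.

[7] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer-Verlag, New York.

[8] Freivalds, R. (1979). Finite identification of general recursive functions by probabilistic strategies. In *Fundamentals of Computation Theory*, Akademie-Verlag, Berlin, pp. 138–145.

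[9] Gijbels, I., Hall, P. and Kneip, A. (1999). On the estimation of jump points in smooth curves. *Annals of the Institute of Statistical Mathematics* **51**, pp. 231–251.

[10] Kohler, M. and Krzyżak, A. (2013). Estimation of a jump point in random design regression. Preprint, March 20, 2013.

[11] Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics* **31**, pp. 140–150.

[12] Loader, C. R. (1996). Change point estimation using nonparametric regression. *Annals of Statistics* **24**, pp. 1667–1678.

[13] von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* **12**, pp. 36–38.

[14] Seijo, E. and Sen, B. (2011). Change-point in stochastic design regression and the bootstrap. *Annals of Statistics* **39**, pp. 1580–1607.

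[15] Talagrand, M. (1980). Compacts de fonctions mesurables et filtres non mesurables. *Studia Mathematica* **67**, pp. 13–43.

[16] Wu, J. S. and Chu, C. K. (1993). Kernel-type estimators of jump points and values of a regression function. *Annals of Statistics* **21**, pp. 1545–1566.
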